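# How Closely Can an Accurate Estimator Fit the Data under the Spike Covariance Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahdaviyeh and Naulet (2019) showed that the minimum norm least squares estimator has vanishing normalized risk when $d/n\to\infty$ and the spiked eigenvalues are much larger than $d/n$. They asked how essential this condition is. Assuming four moments and unknown eigenvectors, we find the smallest asymptotic risk of any estimator under an almost arbitrary constraint on its training residuals. The minimum norm estimator is optimal among all estimators whose training error vanishes in $L^{4/3}$, and the exponent $4/3$ cannot be lowered. For smaller exponents we find the critical spike size, which moves from $d/n$ down to $\sqrt{d/n}$. For Gaussian data we give the exact optimal risk when $k=o(n)$ training points may be left unfitted. In particular, $m$ spikes of size $\lambda=O(d/n)$ can be learned if and only if $k\log(n/k)\gg m+d/\lambda^2$. There are therefore problems on which no interpolator beats the null estimator, while giving up a single training point is enough for consistency.

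## 1 Introduction

Overparameterized models often predict well while fitting their training data exactly. Linear regression with more parameters $d$ than samples $n$ is the standard setting in which to study this, and the standard object is the *minimum norm least squares* (MNLS) estimator. Mahdaviyeh and Naulet (2019) analyse it in the *high dimension low sample size* (HDLSS) regime $d/n\to\infty$, for covariance matrices with a few large eigenvalues. When these spikes are much larger than $d/n$, its risk is negligible compared with that of the null estimator. Their Sections 3.3 and 3.5 ask for lower bounds when the spikes are smaller.

A lower bound for the MNLS estimator alone would not settle the matter, because another estimator might fit the data nearly as well and predict much better. We therefore fix a set of allowed training residuals and compute the best risk over all estimators that respect it. We show that it is the minimum of an explicit quadratic function over that set.

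The answer depends strongly on how the fit is measured. If the residuals must be small in $L^p$ with $p\ge4/3$, nothing improves on the MNLS estimator and the scale $d/n$ is necessary. The number $4/3$ is the conjugate exponent of the four moments assumed on the data. For every smaller $p$, there are distributions with four moments for which polynomially weaker spikes suffice. If only the number of nonzero residuals is counted, the optimal risk is a distortion-rate function.

The rest of this section describes the model and earlier work. Section 2 states the theorems and Section 3 discusses them. Proofs are in Section 4, with the random matrix estimates and a covering lemma in the Appendix.

### 1.1 Set up and assumptions

Write the covariance matrix as $\Sigma=U\Lambda U^T$, with $U$ orthogonal and $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_d)$. We observe
$$X=Z\Lambda^{1/2}U^T\in\mathbb R^{n\times d},\qquad Y=X\theta+\xi .$$
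The columns $z_1,\dots,z_d\in\mathbb R^n$ of $Z$ are the principal component scores.

**Assumption 1 (Distribution of the data).** The entries of $Z$ are i.i.d. from a fixed law with mean zero, unit variance and finite fourth moment. The noise $\xi$ is independent of $Z$ and has i.i.d. centered entries of fixed variance $\sigma^2\ge0$.

Let $b=\Lambda^{1/2}U^T\theta$, so that $Y=Zb+\xi$, and normalize $\|b\|=1$. An *estimator* is any measurable, possibly randomized, function $\hat\theta$ of $(X,Y)$ with values in $\mathbb R^d$. Its risk and its residual vector are
$$R(\hat\theta)=\|\Sigma^{1/2}(\hat\theta-\theta)\|^2,\qquad r(\hat\theta)=X\hat\theta-Y .$$
The null estimator has risk $1$. For $r\in\mathbb R^n$ we let
$$\theta_r=X^\dagger(Y+r).$$
This is the MNLS estimator applied to modified labels, and $\theta_0$ is the usual one.

In the lower bounds, $\Lambda$ and $b$ are deterministic and may be known to the estimator, while $U$ is Haar distributed and independent of $(Z,\xi)$. By averaging, each such bound also holds along some deterministic sequence of matrices $U$. For a rotation equivariant estimator it holds for every $U$. The upper bounds hold for every $U$.

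### 1.2 Spike model and constraints on the residuals

All parameters may depend on $n$, and limits are taken as $n\to\infty$.

**Assumption 2 (HDLSS).** We have $\gamma:=d/n\to\infty$. There are integers $1\le m=o(n)$ and constants $c_1,c_2>0$ such that $c_2\le\lambda_d\le\lambda_{m+1}\le c_1$.

The number of spikes may grow, and nothing is assumed about their sizes or the gaps between them. Put
$$T_1=\sum_{j>m}\lambda_j,\qquad T_2=\sum_{j>m}\lambda_j^2,\qquad s_j=\frac{n\lambda_j}{T_1}.$$
The regime of Mahdaviyeh and Naulet has $m$ fixed and $s_m\to\infty$.

**Definition (Tame constraint).** A sequence of deterministic closed sets $\mathcal C_n\subset\mathbb R^n$ containing $0$ is *tame* if, for some $\epsilon_n\to0$, every $r\in\mathcal C_n$ has at most $\epsilon_nn$ coordinates larger than $\epsilon_n\sqrt\gamma$ in absolute value.

No convexity or symmetry is required.

**Example.** For $p>0$ let $|r|_p=(n^{-1}\sum_i|r_i|^p)^{1/p}$. By Markov's inequality, $\{|r|_p\le t\}$ is tame whenever $t=o(\sqrt\gamma)$, so the training error may even diverge. The set of vectors with at most $k$ nonzero coordinates is tame whenever $k=o(n)$.

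### 1.3 Related work

The risk of the MNLS estimator is now well understood; see Bartlett et al. (2020), Hastie et al. (2022), Tsigler and Bartlett (2023), Cheng and Montanari (2024), and Bunea et al. (2022) for factor models. Its failure below the scale $d/n$ is known from this work. So is the benefit of undoing its shrinkage, by a negative ridge penalty (Kobak et al., 2020; Tsigler and Bartlett, 2023), by inflation (Freeman, 2025), or by subtracting the bulk from the sample eigenvalues (Zhao, 2026).

The closest work is Ranade and Sahai (2026). In a stylized fixed design with one spike, they identify the window $\sqrt{d/n}\ll\lambda_1\ll d/n$, in which a good predictor in the span of the data must fit the training set badly. They call this *benign misfitting*. That phenomenon and its two scales are theirs. We treat random designs with many spikes and noise, all estimators, and all tame constraints. To our knowledge the general formula, the thresholds in $L^p$ and the risk with $k$ unfitted points are new.

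Muthukumar et al. (2020) and Oravkin and Rebeschini (2021) study the best interpolator when $\Sigma$ is known. Cheng et al. (2022), Ghosh and Belkin (2022) and Cheng and Barber (2026) prove trade-offs between squared training error and test error. These concern training errors on the scale of the label noise. The obstruction studied here comes from not knowing $U$, and it is unchanged when $\sigma=0$.

Three ideas in the proofs are borrowed. The reduction to the span of the data by rotation invariance is classical; see Warmuth and Vishwanathan (2005) and Ayme and Loureiro (2025). Estimating the bulk by the mean of the small sample eigenvalues follows Yata and Aoshima (2012). The proof of Theorem 4 treats the sample as a sparse regression code and uses a truncated second moment, as Venkataramanan and Tatikonda (2017) do for isotropic codebooks. Its exponent is of the kind that arises for mismatched Gaussian codebooks (Dembo and Kontoyiannis, 2002).

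### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $x\gg y$ for $x/y\to\infty$. An event holds *with high probability* if its probability tends to one. We split $Z=(Z_0,Z_1)$, $\Lambda=\mathrm{diag}(\Lambda_0,\Lambda_1)$ and $b=(b^0,b^1)$ after the first $m$ coordinates, and set $S=\mathrm{diag}(s_1,\dots,s_m)$. The Gram matrix is $K=XX^T=Z\Lambda Z^T$. It is invertible with high probability, and we work on that event throughout. There, $\theta_r$ has residual $r$.

## 2 Main results

Assumptions 1 and 2 are in force in all statements.

### 2.1 Optimal risk under a constraint on the residuals

Define
$$F(r)=\sum_{j\le m}\left(\frac{b_j-s_j\,z_j^Tr/n}{1+s_j}\right)^2+\|b^1\|^2+\frac{T_2}{T_1^2}\|r\|^2,\qquad \Phi(\mathcal C_n)=\min_{r\in\mathcal C_n}F(r).\tag{1}$$
Note that $\Phi(\mathcal C_n)\le F(0)\le1$.

The estimator that attains $\Phi$ is built as follows. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $K$, and put
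$$\hat T_1=\frac1{n-m}\sum_{i>m}\mu_i,\qquad \hat T_2=\frac1{n^2}\sum_{i>m}(\mu_i-\hat T_1)^2 .$$
Let $\hat P$ project onto the eigenvectors of $K$ with eigenvalue above $\hat T_1+\omega_n\sqrt{nd}$. With $\alpha_r=K^{-1}(Y+r)$, let $\hat r$ minimize
$$\hat F(r)=\frac1n\big\|Y-\hat P(K-\hat T_1I)\alpha_r\big\|^2+\hat T_2\|\alpha_r\|^2\tag{2}$$
over $\mathcal C_n'=\mathcal C_n\cap\{\|r\|\le3\sqrt d\}$.

**Theorem 1.** *Let $\mathcal C_n$ be tame.*

1. *For every estimator $\hat\theta$ and every $\epsilon>0$,*
$$\mathbb P\big(r(\hat\theta)\in\mathcal C_n\ \text{ and }\ R(\hat\theta)\le\Phi(\mathcal C_n)-\epsilon\big)\to0 .$$
2. *If $\omega_n\to\infty$ slowly enough, then $R(\theta_{\hat r})=\Phi(\mathcal C_n)+o_P(1)$.*

Accordingly, when $\Phi(\mathcal C_n)=\phi_n+o_P(1)$, we call $\phi_n$ the *optimal risk* under $\mathcal C_n$.

**Remark.** The estimator $\theta_{\hat r}$ does not use $\Lambda$, $b$ or $\sigma$. The integer $m$ need only be an upper bound, of order $o(n)$, on the number of spikes. When $\mathcal C_n$ is convex, computing $\hat r$ is a convex program.

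### 2.2 Training error in $L^p$

Let
$$R_0=F(0)=\sum_{j\le m}\frac{b_j^2}{(1+s_j)^2}+\|b^1\|^2 .$$

**Theorem 2.**

1. *The MNLS estimator has risk $R_0+o_P(1)$. Every estimator with $|r(\hat\theta)|_{4/3}=o_P(1)$ has risk at least $R_0-o_P(1)$.*
2. *If $\lambda_1=o(d/n)$, every estimator with $|r(\hat\theta)|_{4/3}=O_P(1)$ has risk at least $1-o_P(1)$.*
3. *If $t=o(\sqrt\gamma)$, the optimal risk under $|r|_2\le t$ is*
$$\|b^1\|^2+\min_{x\in\mathbb R^m,\ \|x\|\le t}\ \sum_{j\le m}\left(\frac{b_j-s_jx_j}{1+s_j}\right)^2 .$$

**Remark.** Part 2 applies to every method whose squared training error is at most that of the null estimator. This includes principal component regression, partial least squares, and least squares with any penalty that is minimized at zero, however they are tuned.

The next theorem describes what happens below $4/3$.

**Theorem 3.** *Let $m=1$ and $b_1=1$, and fix $p>0$. Define $\lambda_*$ as follows.*

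*(a) If $p\ge1$ and $Z_{11}\in L^{p/(p-1)}$, let $\lambda_*=d/n$.*

*(b) Suppose that $\mathbb P(|Z_{11}|>x)\asymp x^{-q}$ as $x\to\infty$ with $4<q<\infty$, or that $Z_{11}$ is bounded and $q=\infty$. If $1/p+1/q>1$, let*
$$\lambda_*=\max\left\{\Big(\frac dn\Big)^{\frac{1-p/q}{2-p}},\ \frac d{n^{1/p+1/q}}\right\}.$$

*(c) If $Z_{11}$ is Gaussian and $p\le1$, let*
$$\lambda_*=\frac{\max\{(d/n)^{1/(2-p)},\ d/n^{1/p}\}}{\sqrt{\log\min(n,d/n)}} .$$

*In each case, an estimator with $R(\hat\theta)=o_P(1)$ and $|r(\hat\theta)|_p=o_P(1)$ exists if and only if $\lambda_1\gg\lambda_*$. In cases (b) and (c), if $\lambda_1=O(\lambda_*)$, then every estimator with $|r(\hat\theta)|_p=o_P(1)$ has risk at least $1-o_P(1)$.*

**Remark.** For any $p<4/3$ there is a $q>4$ with $1/p+1/q>1$, and then $\lambda_*=o(d/n)$. For $\lambda_*\ll\lambda_1\ll d/n$, the MNLS estimator has risk tending to $1$, while another estimator has vanishing risk and vanishing $L^p$ training error. Thus $4/3$ is the exact exponent in Theorem 2. Heavier tails lower the threshold, and the exponent of $d/n$ in (b) tends to $1/2$ as $p\to0$.

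### 2.3 Leaving $k$ training points unfitted

**Theorem 4.** *Suppose that $Z$ is Gaussian, $\lambda_1=O(\lambda_m)$ and $1\le k=o(n)$. Let $y_*>0$ solve*
$$\sum_{j\le m}\log\left(1+\frac{y\,\lambda_j^2}{(1+s_j)^2}\right)+yT_2=2k\log\frac nk .\tag{3}$$
*Among estimators that interpolate all but at most $k$ training points, the optimal risk is*
$$\|b^1\|^2+\sum_{j\le m}\frac{b_j^2}{(1+s_j)^2+y_*\lambda_j^2}.\tag{4}$$
*In particular, if $\lambda_1=O(d/n)$ and $b^1=0$, the optimal risk vanishes if and only if*
$$k\log(n/k)\gg m+d/\lambda_m^2 .$$

**Remark.** Take $d\gg n^2$ and $m=o(\log n)$ spikes of order $\sqrt d$, with $\theta$ in their span. Every interpolator has risk at least $1-o_P(1)$ by Theorem 2. By Theorem 4, the MNLS estimator becomes consistent after one label, chosen from the data, is changed. The equicorrelated design in Example 1 of Mahdaviyeh and Naulet has such a spectrum when the correlation is $d^{-1/2}$.

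**Remark.** Suppose that the spikes are equal, $s_1\to0$, $b^1=0$, and the term $yT_2$ is negligible. Then (4) reduces to $\exp(-2k\log(n/k)/m)$. This is Shannon's distortion-rate function for an $m$-dimensional Gaussian source at rate about $\log\binom nk$. The choice of the unfitted points encodes the correction to the MNLS estimator.

## 3 Discussion

### 3.1 General discussion

Consider one spike with $b_1=1$ and $s_1$ small. Most of a fitted value then comes from the effect of the training point on its own prediction, through the bulk directions. That effect is absent at a new point, so an accurate predictor has to overshoot on the training set. By (1), it needs $z_1^Tr/n\approx1/s_1$.

This is a single linear condition on $r$. It can be met by moderate residuals everywhere, or by very large residuals at a few points with extreme scores. The second choice is cheaper in $L^p$ for small $p$, but it is paid for in the risk through the term of order $\|r\|^2/d$. The thresholds in Theorem 3 balance these two costs.

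### 3.2 What if the residuals are unconstrained?

Every estimator satisfies
$$R(\hat\theta)\ge\|b^1\|^2+\sum_{j\le m}\frac{b_j^2}{1+n\lambda_j^2/T_2}-o_P(1),\tag{5}$$
as we check in Section 4.5. So a spike of order at most $\sqrt{d/n}$ cannot be learned consistently by any estimator. In the setting of Theorem 4, spikes with $\lambda_m\gg\sqrt{d/n}$ can be learned with some $k=o(n)$. Tame constraints therefore already reach the unconstrained threshold.

### 3.3 Comparison with Mahdaviyeh and Naulet (2019)

Suppose that $m$ is fixed, the bulk eigenvalues equal one, and $d/(n\lambda_j)\to\kappa_j\in(0,\infty)$. This is the critical regime that they leave open. Theorem 2 gives the lower bound $\sum_{j\le m} b_j^2\kappa_j^2/(1+\kappa_j)^2$ for every interpolator, and for every approximate interpolator in $L^{4/3}$.

Taking $\theta$ along the $m$-th eigenvector shows that their condition $n\lambda_m/d\to\infty$ is necessary for any such estimator to be consistent on their parameter class. Theorems 3 and 4 show how much of the fit must be given up to weaken it.

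Our statements hold in probability and up to an additive $o(1)$. They do not refine the almost sure rates of that paper for strong spikes.

### 3.4 Further directions

Theorem 3 leaves out the boundary $1/p+1/q=1$ with $q<\infty$. In Theorem 4 it would be interesting to allow spikes of different orders. Our estimator there searches over subsets, and we do not know whether (4) can be attained in polynomial time when $m$ is of order $k\log(n/k)$.

## 4 Proofs

### 4.1 Preliminaries

Let $W=Z_1\Lambda_1Z_1^T$ and $W_2=Z_1\Lambda_1^2Z_1^T$, so that $K=Z_0\Lambda_0Z_0^T+W$. Assumption 2 gives $T_1\asymp T_2\asymp d$, and Cauchy–Schwarz gives $T_1^2\le dT_2$. In particular $F(r)\ge\|r\|^2/d$. The following lemma is proved in Appendix A.1.

**Lemma 5.**

*(a) $\|Z_0^TZ_0/n-I\|=o_P(1)$.*

*(b) $\|W-T_1I\|+\|W_2-T_2I\|=O_P(\sqrt{nd})$.*

*(c) $\hat T_1=T_1+o_P(\sqrt{nd})$ and $\hat T_2=T_2+o_P(d)$.*

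*(d) Let $\mathcal C_n$ be tame. If $A$ is an $n\times n$ matrix independent of $Z_0$ with $\|A\|=O_P(1)$, then $\sup_{r\in\mathcal C_n'}\|Z_0^TAr\|=o_P(\sqrt{nd})$.*

Put $\zeta=Z_1b^1+\xi$, which is independent of $Z_0$. Computing second moments gives
$$\|\zeta\|=O_P(\sqrt n),\qquad\|Z_1\Lambda_1b^1\|=O_P(\sqrt n),\qquad\|Z_0^T\zeta\|=O_P(\sqrt{mn})=o_P(n).\tag{6}$$

### 4.2 Reduction to the row space

**Lemma 6.** *For every estimator, with $r=r(\hat\theta)$, we have $R(\hat\theta)\ge(1-O_P(1/n))R(\theta_r)$.*

**Proof.** Write $\hat\theta=\theta_r+v$ with $v\in\ker X$, and let $\mathcal N=\ker(Z\Lambda^{1/2})$. Then $U^Tv\in\mathcal N$ and $U^T\theta_r\in\mathcal N^\perp$.

Given all other variables, draw $O$ uniformly among the orthogonal maps that fix $\mathcal N^\perp$ pointwise. Replacing $U$ by $UO$ preserves the joint law of $(Z,\xi,U)$. It leaves $X$, $Y$, $\hat\theta$ and $U^T\theta_r$ unchanged, and it makes the direction of $U^Tv$ uniform in $\mathcal N$. We may therefore write
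$$R(\hat\theta)=\|a-\tau\Lambda^{1/2}g\|^2,\qquad a=b-\Lambda^{1/2}U^T\theta_r,$$
where $\tau$ is a scalar and, given $(Z,a)$, the vector $g$ is standard Gaussian on $\mathcal N$. Here $\|a\|^2=R(\theta_r)$. Minimizing over $\tau$ gives
$$R(\hat\theta)\ge\|a\|^2-\frac{(a^T\Lambda^{1/2}g)^2}{\|\Lambda^{1/2}g\|^2}.$$

A unit vector $w\in\mathcal N$ satisfies $Z_0\Lambda_0^{1/2}w^0=-Z_1\Lambda_1^{1/2}w^1$. By Lemma 5(a,b), uniformly in such $w$,
$$\|\Lambda^{1/2}w\|^2\le(1+o_P(1))\|W\|/n+c_1=O_P(d/n).$$
So the numerator is $O_P(d/n)\|a\|^2$. The denominator is at least $c_2\|g\|^2$, which exceeds $c_2d/2$ with high probability. ∎

### 4.3 Risk of the MNLS estimator with modified labels

**Lemma 7.** *With high probability, every $r\in\mathbb R^n$ with $R(\theta_r)\le1$ satisfies $\|r\|\le3\sqrt d$. If $\mathcal C_n$ is tame, then uniformly over $r\in\mathcal C_n'$,*
$$|R(\theta_r)-F(r)|\le o_P(1)\,(1+R(\theta_r)).$$

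**Proof.** Let $\alpha=\alpha_r$, $h=\Lambda_0Z_0^T\alpha$ and $e=b^0-h$. Since $\theta_r=X^T\alpha$ and $K\alpha=Y+r$,
$$R(\theta_r)=\|e\|^2+\|b^1-\Lambda_1Z_1^T\alpha\|^2,\qquad W\alpha=Z_0e+\zeta+r.\tag{7}$$
If $R(\theta_r)\le1$, then $\|e\|\le1$ and $\alpha^TW_2\alpha\le4$. Hence
$$\|r\|\le\|W\|\,\|\alpha\|+O_P(\sqrt n)\le(2+o_P(1))T_1/\sqrt{T_2},$$
which proves the first claim.

Now let $r\in\mathcal C_n'$ and put $\ell=1+\|e\|$. All the estimates below are uniform in $r$. By Lemma 5(b), $T_1W^{-1}=I+\gamma^{-1/2}A$, where $\|A\|=O_P(1)$ and $A$ is independent of $Z_0$. So
$$T_1\alpha=(I+\gamma^{-1/2}A)(Z_0e+\zeta+r),\qquad\|T_1\alpha-r\|=O_P(\sqrt n)\,\ell .\tag{8}$$

*The bulk term.* By (8), $\|\alpha\|=O_P(d^{-1/2})\ell$. Expanding the square in (7), and using (6) and Lemma 5(b), gives
$$R(\theta_r)=\|e\|^2+\|b^1\|^2+T_2\|\alpha\|^2+o_P(1)\ell^2.\tag{9}$$
By (8) again, $T_2\|\alpha\|^2=T_2\|r\|^2/T_1^2+o_P(1)\ell^2$.

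*The spiked term.* Multiply the identity in (8) by $SZ_0^T/n$. This gives $b^0-e=S(e+Z_0^Tr/n+\Delta)$, where
$$\Delta=\Big(\frac{Z_0^TZ_0}n-I\Big)e+\frac{Z_0^T\zeta}n+\frac{Z_0^TA(Z_0e+\zeta)}{\sqrt{nd}}+\frac{Z_0^TAr}{\sqrt{nd}} .$$
Each term has norm $o_P(1)\ell$. For the first three this follows from Lemma 5(a) and (6), and for the last from Lemma 5(d). Since $\|(I+S)^{-1}S\|\le1$,
$$\big\|e-(I+S)^{-1}(b^0-SZ_0^Tr/n)\big\|=o_P(1)\ell .$$
Inserting this in (9) gives $|R(\theta_r)-F(r)|=o_P(1)\ell^2$. Finally, $\ell^2\le2(1+R(\theta_r))$. ∎

### 4.4 Estimating the risk from the data

**Lemma 8.** *Let $\mathcal C_n$ be tame, let $\omega_n\to\infty$ slowly enough, and put $V=\|\zeta\|^2/n-\|b^1\|^2$. Uniformly over $r\in\mathcal C_n'$,*
$$|\hat F(r)-V-R(\theta_r)|\le o_P(1)\,(1+R(\theta_r)).$$

**Proof.** We keep the notation of the previous proof. Let $P$ project onto the column space of $Z_0$, and write
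$$K-\hat T_1I=B+\Xi,\qquad B=Z_0\Lambda_0Z_0^T,\qquad \Xi=W-\hat T_1I.$$
Then $B\alpha=Z_0h$ and $\|\Xi\|=O_P(\sqrt{nd})$.

For any $A$ as in Lemma 5(d), that lemma and (8) give $\|PA\alpha\|=o_P(d^{-1/2})\ell$. Taking $A=I$ and $A=(W-T_1I)/\sqrt{nd}$, and using Lemma 5(c), we obtain
$$\|P\alpha\|=o_P(d^{-1/2})\ell,\qquad\|P\Xi\alpha\|=o_P(\sqrt n)\ell .\tag{10}$$
These estimates do not involve $\omega_n$, and they are uniform over the allowed $\Lambda$ and $b$. We let $\omega_n$ grow so slowly that the first remains true after multiplication by $\omega_n$. Now decompose
$$\hat P(K-\hat T_1I)\alpha-Z_0h=\hat P\Xi\alpha-(I-\hat P)BP\alpha.\tag{11}$$

*First term of (11).* We have $(B+\Xi)(I-P)=\Xi(I-P)$. The matrix $B+\Xi$ commutes with $\hat P$ and is at least $\omega_n\sqrt{nd}$ on its range. Therefore
$$\|\hat P(I-P)\|\le\frac{\|\Xi\|}{\omega_n\sqrt{nd}}=o_P(1).$$
Since $\|\Xi\alpha\|=O_P(\sqrt n)\ell$, it follows from (10) that $\|\hat P\Xi\alpha\|=o_P(\sqrt n)\ell$.

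*Second term of (11).* On the range of $I-\hat P$, the eigenvalues of $B+\Xi$ lie in $[-\|\Xi\|,\omega_n\sqrt{nd}]$. Hence $\|(I-\hat P)B\|\le\omega_n\sqrt{nd}+2\|\Xi\|$. By (10), this term is also $o_P(\sqrt n)\ell$.

As $Y-Z_0h=Z_0e+\zeta$, we conclude from Lemma 5(a,c) and (6) that
$$\hat F(r)=\|e\|^2+\|\zeta\|^2/n+T_2\|\alpha\|^2+o_P(1)\ell^2 .$$
Comparing with (9) proves the lemma. ∎

### 4.5 Summary of the proof of Theorem 1

For part 1, suppose that $r=r(\hat\theta)\in\mathcal C_n$. If $R(\theta_r)>1$, then $R(\theta_r)\ge\Phi(\mathcal C_n)$. Otherwise Lemma 7 shows that $r\in\mathcal C_n'$ with high probability, and that $R(\theta_r)\ge F(r)-o_P(1)$. In both cases Lemma 6 gives the claim.

For part 2, a minimizer $r^*$ of $F$ over $\mathcal C_n$ has $\|r^*\|^2\le dF(r^*)\le d$, so it lies in $\mathcal C_n'$. Thus $\hat F(\hat r)\le\hat F(r^*)$. Since $V$ does not depend on $r$, Lemmas 7 and 8 give
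$$R(\theta_{\hat r})\le R(\theta_{r^*})+o_P(1)=\Phi(\mathcal C_n)+o_P(1).$$
The reverse inequality follows from Lemma 7. Both $\hat r$ and $R(\theta_{\hat r})$ are functions of $(Z,\xi)$ alone, so the result holds for every $U$. ∎

To prove (5), it suffices by Lemma 6 to consider $\theta_r$ with $R(\theta_r)\le1$. Then $\|e\|\le 1$ and $\|\alpha\|=O_P(d^{-1/2})$, so (9) holds with no constraint on $r$. Put $x=Z_0^T\alpha$. We have $e=b^0-\Lambda_0x$ and $T_2\|\alpha\|^2\ge T_2\|x\|^2/n-o_P(1)$. Minimizing over $x$ gives (5).

### 4.6 Proof of Theorem 2

Lemma 7 at $r=0$ gives the risk of the MNLS estimator.

For the lower bounds, let $v_j=s_jb_j/(1+s_j)^2$ for $j\le m$, so that $\|v\|\le\min(s_1,1)$. Each coordinate of $Z_0v$ has fourth moment at most $\max(3,\mathbb EZ_{11}^4)\|v\|^4$. By convexity of $F$ and Hölder's inequality, for all $r$,
$$F(r)\ge F(0)-\frac2n(Z_0v)^Tr\ge R_0-O_P(1)\min(s_1,1)\,|r|_{4/3}.$$
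Apply Theorem 1 with $\mathcal C_n=\{|r|_{4/3}\le t\}$. In part 1, let $t\to0$ so slowly that $r(\hat\theta)\in\mathcal C_n$ with high probability. In part 2, let $t\to\infty$ with $ts_1\to0$ and $t=o(\sqrt\gamma)$, and note that $R_0\to1$.

In part 3 the last term of $F$ is $O(t^2/\gamma)=o(1)$. By Lemma 5(a), the set $\{Z_0^Tr/n:|r|_2\le t\}$ lies between two balls of radii $(1\pm o_P(1))t$. The function
$$\phi(t)=\min_{\|x\|\le t}\|(I+S)^{-1}(b^0-Sx)\|^2$$
is convex and nonincreasing, with values in $[0,1]$. Hence $|\phi((1+\delta)t)-\phi(t)|\le|\delta|$ for $|\delta|<1$, and the claim follows. ∎

### 4.7 Proof of Theorem 3

Write $z=z_1$ and $s=s_1\asymp\lambda_1/\gamma$. By Theorem 1, the desired estimator exists if and only if $\Phi(\{|r|_p\le t\})=o_P(1)$ for some $t\to0$.

In case (a), Hölder's inequality gives $|z^Tr|/n\le t\,|z|_{p/(p-1)}=o_P(1)$. So $\Phi=(1+s)^{-2}+o_P(1)$, which vanishes exactly when $s\to\infty$.

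For the other cases, let $Q(\rho)=\rho^{-1/q}$ in (b) and $Q(\rho)=\sqrt{1+\log(1/\rho)}$ in (c), for $0<\rho\le 1$. Both satisfy $Q(\rho\rho')\le Q(\rho)Q(\rho')$. The upper $\rho$-quantile of $|Z_{11}|$ is at most $CQ(\rho)$, and it is of order $Q(\rho)$ as $\rho\to0$. Set
$$\bar\rho=\max\{\gamma^{-p/(2-p)},\,1/n\},\qquad s_*=\bar\rho^{\,1/p-1}/Q(\bar\rho).$$
Then $\bar\rho\to0$ and $s_*\to0$, and direct substitution gives $\gamma s_*\asymp\lambda_*$. Let $z_{(i)}$ and $r_{(i)}$ denote the absolute values of the coordinates in decreasing order.

*Lower bound.* Suppose that $s=O(s_*)$. The minimizer $r$ of $F$ satisfies $|r|_p\le t$ and $|r|_2\le\sqrt\gamma$. Fix $\epsilon\in(0,1)$, and put $\rho=\epsilon\bar\rho$ and $k=\lfloor n\rho\rfloor$. By Cauchy–Schwarz and $\int_0^\rho Q^2\le C\rho Q(\rho)^2$,
$$\frac1n\sum_{i\le k}Q(i/n)\,r_{(i)}\le C\,Q(\rho)\sqrt{\gamma\rho}.$$
This sum is empty unless $\bar\rho>1/n$, and in that case $\sqrt{\gamma\bar\rho}=\bar\rho^{\,1-1/p}$. For the other indices,
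$$\frac1n\sum_{i>k}Q(i/n)\,r_{(i)}\le C\,Q(\rho)\,t\rho^{1-1/p}.$$
In case (b) this follows from $r_{(i)}\le t(n/i)^{1/p}$ by summation, since $1/p+1/q>1$. In case (c) it follows from $Q(i/n)\le Q(\rho)$ and $r_{(i)}\le r_{(i)}^p(t\rho^{-1/p})^{1-p}$.

By fact (F5) of Appendix A.3, $\max_iz_{(i)}/Q(i/n)=O_P(1)$. The rearrangement inequality now gives
$$\frac{s\,|z^Tr|}n\le O_P(1)\,Q(\epsilon)\big(\sqrt\epsilon+t\,\epsilon^{1-1/p}\big),$$
where the $O_P(1)$ factor does not depend on $\epsilon$. Letting $n\to\infty$ and then $\epsilon\to0$ shows that $s\,z^Tr/n=o_P(1)$. Hence $\Phi\ge1-o_P(1)$. If $s/s_*$ merely fails to diverge, the same argument applies along a subsequence.

*Upper bound.* Suppose that $s\gg s_*$. Let $I$ index the $k=\lceil n\bar\rho\rceil$ largest coordinates of $z$ in absolute value. Let $r$ vanish off $I$. On $I$, give it the signs of $z$ and the common magnitude $n/(s\sum_{i\le k}z_{(i)})$. Then $s\,z^Tr/n=1$.

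The $k$-th smallest of $n$ uniform variables is $O_P(k/n)$, so $Q(\bar\rho)/z_{(k)}=O_P(1)$. The common magnitude is therefore $O_P(1/(s\bar\rho\,Q(\bar\rho)))$, and
$$|r|_p=O_P(s_*/s)=o_P(1),\qquad|r|_2=O_P(\bar\rho^{\,1/2-1/p}s_*/s)=o_P(\sqrt\gamma).$$
Thus $F(r)=o_P(1)$, and $|r|_p\le t$ with high probability for some $t\to0$. ∎

### 4.8 Proof of Theorem 4

Put $N=k\log(n/k)$, so that $N\to\infty$ and $k=o(N)$. Let
$$a_j=\frac{\lambda_j}{1+s_j},\qquad\beta_j=\frac{b_j}{1+s_j},\qquad\Gamma=\mathrm{diag}(a_1,\dots,a_m).$$
The $a_j$ are nonincreasing and $a_1=O(a_m)$. With $x=r/T_1$,
$$F(r)-\|b^1\|^2=H(x):=\|\beta-\Gamma Z_0^Tx\|^2+T_2\|x\|^2 .$$
Define
$$\psi(y)=\sum_{j\le m}\log(1+ya_j^2)+yT_2,\qquad D(y)=\sum_{j\le m}\frac{\beta_j^2}{1+ya_j^2}.$$
Then $\psi(y_*)=2N$. We must show that the minimum of $H$ over $k$-sparse vectors is $D(y_*)+o_P(1)$.

For fixed $x$ of norm $\tau>0$, the variable $H(x)$ has the law of
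$$f_\tau(g)=\|\beta-\tau\Gamma g\|^2+T_2\tau^2,$$
where $g$ is standard Gaussian in $\mathbb R^m$. A Gaussian integral gives, for every $y>0$,
$$\mathbb E\exp\Big(-\frac y{2\tau^2}\big(f_\tau(g)-D(y)\big)\Big)=e^{-\psi(y)/2}.\tag{12}$$
Also, $\log(1+u)\le u$ gives
$$y\psi'(y)\ge\psi(y)/(1+ya_1^2).\tag{13}$$
So as long as $ya_1^2$ is bounded, multiplying $y$ by $1+\epsilon$ multiplies $\psi(y)$ by a factor bounded away from one. Fix $\epsilon\in(0,1)$.

*Lower bound.* We argue along subsequences. If $y_*a_1^2\to\infty$, then $D(y_*)\to0$ and there is nothing to prove. So assume that $y_*a_1^2$ is bounded.

Let $y=(1+\epsilon)y_*$. By (13), $\psi(y)\ge2(1+2c)N$ for a constant $c>0$. Use the variable $u=\sqrt{N/y}\,x$. By (12) and Markov's inequality, for each fixed $u$,
$$\mathbb P\big(H<D(y)+2c\|u\|^2\big)\le e^{cN-\psi(y)/2}\le e^{-(1+c)N}.\tag{14}$$

By (F6) and a union bound, with high probability every submatrix formed by $k$ rows of $Z_0$ has squared norm at most $C(m+N)$. On that event, on each $k$-dimensional coordinate subspace, $\sqrt H$ is Lipschitz in $u$ with squared constant at most
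$$\frac{Cy}N\big(a_1^2(m+N)+T_2\big)=O(1).$$
Here we used $y(ma_1^2+T_2)=O(\psi(y))=O(N)$.

Take a $\delta$-net of the ball $\|u\|^2\le2/c$ in each of these subspaces. For fixed $\delta$, the nets have at most $e^{N+O(k)}$ points in total. By (14), with high probability $H\ge D(y)+2c\|u\|^2$ at all of them. If $\delta$ is small enough, it follows that
$$\sqrt H\ge\sqrt{D(y)+2c\|u\|^2}-\epsilon$$
throughout the balls. On their boundaries this gives $H>1\ge H(0)$, so $H>1$ outside them by convexity. Hence $\min\sqrt H\ge\sqrt{D(y)}-\epsilon$ with high probability. Since $D(y)\ge D(y_*)/(1+\epsilon)$, the lower bound follows.

*Upper bound.* Now let
$$y=\min\{y_*/(1+\epsilon),\ 1/(\epsilon a_m^2)\}.$$
Then $ya_1^2$ is bounded and $D(y)\le D(y_*)+\epsilon$. By (13), $\psi(y)\le2(1-2\delta)N$ for a constant $\delta\in(0,1/2)$. Increasing $T_2$ increases $H$ and does not change $D(y)$. Keeping $y$ fixed, we may therefore assume that $\psi(y)=2(1-2\delta)N$. Choose
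$$\tau^2=\frac{y|D'(y)|+\epsilon}{\psi'(y)} .$$
Since $y|D'(y)|\le1$, inequality (13) gives $\tau^2a_1^2=O(1/N)$.

Let $\tilde{\mathbb P}$ be the law of $g$ tilted by $\exp(-yf_\tau(g)/(2\tau^2))$. Under $\tilde{\mathbb P}$ the coordinates are independent Gaussians, with means $ya_j\beta_j/(\tau(1+ya_j^2))$ and variances $1/(1+ya_j^2)$. So
$$\tilde{\mathbb E}f_\tau=\sum_{j\le m}\frac{\beta_j^2}{(1+ya_j^2)^2}+\tau^2\psi'(y)=D(y)+\epsilon .$$
By the Gaussian Poincaré inequality, the variance of $f_\tau$ under $\tilde{\mathbb P}$ is at most $4\tau^2a_1^2\,\tilde{\mathbb E}f_\tau=o(1)$. Hence the set
$$\mathcal A=\{g:\ D(y)\le f_\tau(g)\le D(y)+2\epsilon\}$$
has $\tilde{\mathbb P}(\mathcal A)\to1$. By (12), the density $d\tilde{\mathbb P}/d\mathbb P$ is at most $e^{\psi(y)/2}$ on $\mathcal A$. Therefore $\mathbb P(g\in\mathcal A)\ge e^{-(1-\delta)N}$ for large $n$.

Lemma 9 in Appendix A.2, applied to the rows of $Z_0$, gives a set $I$ of size $k$ such that $Z_0^T\mathbf 1_I/\sqrt k$ is within $o_P(\sqrt N)$ of $\mathcal A$. The function $\sqrt{f_\tau}$ is $\tau a_1$-Lipschitz. So $x=\tau\mathbf 1_I/\sqrt k$ satisfies
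$$H(x)\le D(y)+2\epsilon+o_P(1)\le D(y_*)+3\epsilon+o_P(1).$$
As $\epsilon$ is arbitrary, this proves (4).

*The consistency criterion.* Suppose that $\lambda_1=O(d/n)$ and $b^1=0$, and let $v=y_*\lambda_m^2$. Then (4) is of order $1/(1+v)$, and (3) reads
$$N\asymp m\log(1+v)+v\,d/\lambda_m^2.$$
So $N/(m+d/\lambda_m^2)$ lies between constant multiples of $\log(1+v)$ and $v$. It diverges exactly when $v$ does. ∎

## Appendix A. Probabilistic estimates

### A.1 On the behaviour of the Gram matrix

We prove Lemma 5, using the facts listed in Section A.3.

*Part (a).* For any $\epsilon>0$, view $Z_0$ as a submatrix of an $n\times\lceil\epsilon n\rceil$ matrix with i.i.d. entries, and apply (F1).

*Part (b).* Let $M_l=\sum_{j=m+1}^l(z_jz_j^T-I)$. For unit $v$ we have $\mathbb E(v^Tz_j)^4\le\max(3,\mathbb EZ_{11}^4)$. So (F2) and (F3) give $\|M_d\|=O_P(\sqrt{nd})$, and (F4) gives the same bound for $\max_l\|M_l\|$. Since the $\lambda_j$ are nonincreasing, summation by parts yields
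$$\|W-T_1I\|\le\lambda_{m+1}\max_l\|M_l\|,\qquad\|W_2-T_2I\|\le\lambda_{m+1}^2\max_l\|M_l\|.$$

*Part (c).* Let $w_1\ge\dots\ge w_n$ be the eigenvalues of $W$, and let $\Delta=\|W-T_1I\|$. The matrix $K-W$ is positive semidefinite of rank at most $m$, so $w_i\le\mu_i\le w_{i-m}$ for $i>m$. Thus $|\mu_i-T_1|\le\Delta$ for $i>m$, and $\sum_{i>m}|\mu_i-w_i|\le2m\Delta$. It follows that
$$\sum_{i>m}(\mu_i-T_1)^l=\mathrm{Tr}\big[(W-T_1I)^l\big]+O(m\Delta^l),\qquad l=1,2.$$

The diagonal entries of $W-T_1I$ are independent and centered, with variance $O(d)$. Hence the trace is $O_P(\sqrt{nd})$. The off-diagonal entries have second moment $T_2$ and fourth moment $O(d^2)$, and entries with disjoint pairs of indices are independent. By Chebyshev's inequality,
$$n^{-2}\,\mathrm{Tr}\big[(W-T_1I)^2\big]=T_2+o_P(d).$$
Since $m=o(n)$ and $\Delta=O_P(\sqrt{nd})$, we get $\hat T_1=T_1+o_P(\sqrt{nd})$. Then
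$$\hat T_2=n^{-2}\sum_{i>m}(\mu_i-T_1)^2-n^{-2}(n-m)(\hat T_1-T_1)^2=T_2+o_P(d).$$

*Part (d).* Let $k=\lceil\epsilon_nn\rceil$. Each $r\in\mathcal C_n'$ is the sum of a $k$-sparse vector of norm at most $3\sqrt d$ and a vector of norm at most $\epsilon_n\sqrt d$. The second vector contributes $o_P(\sqrt{nd})$ by (a). It remains to show that $\|Z_0^TAu\|=o_P(\sqrt n)$ uniformly over $k$-sparse unit vectors $u$.

Fix $L$ and write $Z_0=Z'+Z''$, where $Z'$ is obtained by truncating the entries at level $L$ and centering them. As in (a), $\|Z''\|\le(\delta_L+o_P(1))\sqrt n$, where $\delta_L^2$ is the variance of an entry of $Z''$. We have $\delta_L\to0$ as $L\to\infty$.

Given $A$, for fixed unit vectors $v\in\mathbb R^m$ and $u$, Hoeffding's inequality shows that $v^TZ'^TAu$ is sub-Gaussian with parameter at most $CL\|A\|$. Take $1/4$-nets for $v$ and for $u$ on each support. Together they give at most $9^{m+k}\binom nk=e^{o(n)}$ pairs. A union bound yields $\sup_u\|Z'^TAu\|=o_P(\sqrt n)$. Letting $L\to\infty$ completes the proof. ∎

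### A.2 On sums of $k$ Gaussian vectors chosen among $n$

**Lemma 9.** *Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^m$. Let $1\le k=o(n)$ and $N=k\log(n/k)$, and fix $\delta\in(0,1)$. If a Borel set $\mathcal A$ has Gaussian measure $\pi\ge e^{-(1-\delta)N}$, then*
$$\Delta:=\min_{|I|=k}\ \mathrm{dist}\Big(k^{-1/2}\sum_{i\in I}g_i,\ \mathcal A\Big)=o_P(\sqrt N).$$

**Proof.** Let $M=\lfloor n/k\rfloor$. Since $k\log M\sim N$, after decreasing $\delta$ we may take $N=k\log M$. Fix $\epsilon>0$.

*Truncation.* Consider $k$ independent standard Gaussian vectors, and let $\bar g$ be their sum divided by $\sqrt k$. For a nonempty set $J$ of $j$ positions, let $f_J$ be the conditional probability that $\bar g\in\mathcal A$, given the vectors in $J$. It is a function of their normalized sum, which has correlation $\sqrt{j/k}$ with $\bar g$.

By Markov's inequality, the event $B_J=\{f_J>\pi M^je^{\epsilon N}\}$ has probability at most $M^{-j}e^{-\epsilon N}$. Apply (F7) with exponents $1/\delta$ and $1+\frac jk\frac\delta{1-\delta}$. This gives
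$$\mathbb P(B_J\mid\bar g\in\mathcal A)\le\mathbb P(B_J)^\delta\,\pi^{-\frac jk\frac\delta{1-\delta}}\le e^{-\delta\epsilon N}.$$
Call the $k$-tuple *good* if $\bar g\in\mathcal A$ and no $B_J$ occurs. Because $k=o(N)$, for large $n$ a tuple is good with probability
$$\pi'\ge\pi(1-2^ke^{-\delta\epsilon N})\ge\pi/2.$$

*Second moment.* Form $k$ disjoint groups of $M$ vectors among $g_1,\dots,g_n$. Let $\mathcal T$ count the good tuples that take one vector from each group, so that $\mathbb E\mathcal T=M^k\pi'$.

At most $M^{2k-j}$ ordered pairs of tuples agree exactly on a given set $J$ of size $j\ge0$. Given that the first tuple of such a pair is good, the second is good with probability at most $\pi M^je^{\epsilon N}$. Summing over $J$ gives $\mathbb E\mathcal T^2\le2^kM^{2k}\pi'\pi e^{\epsilon N}$. Hence, for large $n$,
$$\mathbb P(\Delta=0)\ge\frac{(\mathbb E\mathcal T)^2}{\mathbb E\mathcal T^2}\ge2^{-k-1}e^{-\epsilon N}\ge e^{-2\epsilon N}.$$

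*Concentration.* The variable $\Delta$ is a $1$-Lipschitz function of $(g_1,\dots,g_n)$. Gaussian concentration gives $\mathbb P(\Delta=0)\le\exp(-(\mathbb E\Delta)^2/2)$. Therefore $\mathbb E\Delta\le2\sqrt{\epsilon N}$ for large $n$, and $\epsilon$ is arbitrary. ∎

### A.3 Random matrix and probability facts

In (F1) and (F2), $G$ is an $a\times a'$ matrix with i.i.d. entries from a fixed law with mean zero, unit variance and finite fourth moment, and $a,a'\to\infty$.

**(F1)** (Bai and Yin, 1993.) If $a'/a\to\epsilon\in(0,1)$, the extreme singular values of $G/\sqrt a$ converge in probability to $1\pm\sqrt\epsilon$.

**(F2)** (Chen and Pan, 2012.) If $a'/a\to0$, the largest eigenvalue of $(G^TG-aI)/\sqrt{aa'}$ converges in probability to $2$.

**(F3)** (Oliveira, 2016.) Let $x_1,\dots,x_a$ be i.i.d. isotropic vectors in $\mathbb R^{a'}$, with $\mathbb E(v^Tx_1)^4\le L^2$ for all unit $v$. With probability at least $1-\delta$, the smallest eigenvalue of $a^{-1}\sum_ix_ix_i^T$ is at least $1-CL\sqrt{(a'+\log(2/\delta))/a}$, where $C$ is universal.

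**(F4)** (Montgomery-Smith, 1993.) The partial sums $M_l$ of i.i.d. vectors in a Banach space satisfy $\mathbb P(\max_{l\le a}\|M_l\|>t)\le9\,\mathbb P(\|M_a\|>t/30)$.

**(F5)** (Daniels, 1945.) The increasing order statistics $V_{(i)}$ of $n$ independent uniform variables on $[0,1]$ satisfy $\mathbb P(V_{(i)}\ge i/(Ln)\text{ for all }i)=1-1/L$ for $L\ge1$.

**(F6)** (Vershynin, 2010, Corollary 5.35.) A $k\times m$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt m+t$ with probability at least $1-2e^{-t^2/2}$.

**(F7)** (Nelson, 1973.) Let $g,g'$ be jointly Gaussian standard vectors with $\mathbb E[gg'^T]=\varrho I$. If $p_1,p_2\ge1$ and $(p_1-1)(p_2-1)\ge\varrho^2$, then $\mathbb E[f_1(g)f_2(g')]\le\|f_1(g)\|_{L^{p_1}}\|f_2(g')\|_{L^{p_2}}$ for all nonnegative measurable $f_1,f_2$.
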